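# Lost synaptic connections in the conditional correlation graph of an excitatory neural net

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the conditional correlation graph of a neural net, the marrying parents effect can cancel a real connection. We ask how much of a net can disappear in this way. The setting is a completely recorded stationary linear Hawkes process with nonnegative link functions and positive spontaneous rates. Feedback is allowed and no genericity is assumed. Counted by number, nearly all connections can be lost. The sets that can be lost are characterized when all connections are reciprocal, and when there are neither reciprocal connections nor self-excitation. Counted by transmitted spikes, less than half of the total (self-excitation included) can be lost. Moreover, the suitably weighted graph gives the transmission across every cut up to a factor equal to the smallest fraction of spontaneous spikes of a neuron. Both constants are optimal. Finally, a monotone iteration recovers the link functions from the exact rates and inverse spectral matrix without producing a false edge at any step.

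*Keywords:* Synaptic connectivity; Hawkes process; Partial spectral coherence; Faithfulness; Weak saturation; Spectral factorization

## 1. Introduction

Simultaneous recordings from many neurons are often summarized by a graph, which is then read as a wiring diagram. This reading can fail in two ways: an edge may have no synapse behind it, or a synapse may leave no edge. Errors of the first kind can be examined afterwards, edge by edge. Errors of the second kind give no hint of where to look.

Our aim is to determine how large the second error can be for the conditional correlation graph, in which two neurons are joined unless their partial coherence, given all other neurons, vanishes identically.

Dahlhaus et al. (1997) studied this graph for mutually exciting point processes. They found that it is the moral graph of the real graph if the latter is acyclic and the link functions are exponential. They also noted that in general a real edge can be cancelled, but regarded this as exceptional. Materassi and Salapaka (2012), for linear systems, and Eichler et al. (2017), for Hawkes processes, showed that conditional dependence is confined to the moral graph even in the presence of feedback. These results say which edges must be absent. Conclusions about the edges that are present usually rest on a faithfulness assumption, which excludes cancellation. Uhler et al. (2013) showed for Gaussian models that near cancellations occupy a large part of the parameter space. We know of no earlier result that limits the extent of cancellation for all parameter values of the Hawkes model.

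Section 2 gives such limits for completely recorded excitatory nets. They come from the fact that each spike is triggered by at most one earlier spike, which bounds the total size of the marrying parents effect. The same fact yields a statement about the partial phase that remains valid for joint parents, and an identification procedure for cyclic graphs. Section 3 contains exactly solvable nets which show that the constants cannot be improved.

A different route to the real graph is spectral factorization (Wilson, 1972). It is known that the rates and the full spectrum determine the link functions (Bacry and Muzy, 2016), and Wakhloo and Mizera (2026) treat the corresponding inversion for large nonlinear nets. We do not claim this identifiability as new. We add that, for excitatory nets with given rates, the inversion preserves order and is Lipschitz continuous with a constant that does not depend on the number of neurons. Our bounds for cuts use only rates and spike count covariances. These do not determine the net, which is why earlier reconstructions have added sparsity assumptions (Pernice and Rotter, 2013) or third-order cumulants (Achab et al., 2018).

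## 2. The loss and recovery of connections

We first write the marrying parents effect in units in which its total size can be computed (Sections 2.1 and 2.2). We then find what the graph always retains (Sections 2.3 and 2.4), what it can lose (Section 2.5), and how the loss can be undone (Section 2.6).

### 2.1. Mutually exciting point processes

By a *net* we mean a stationary point process $(N_1,\dots,N_K)$ in which neuron $A$ has conditional intensity

$$\mu_A+\sum_{B=1}^K\int_{-\infty}^{t-}\gamma_{AB}(t-s)\,dN_B(s).$$

Here $\mu_A>0$, and the link functions $\gamma_{AB}$ are nonnegative, integrable and zero on the negative half-line. We write $\hat x(\lambda)=\int x(u)e^{-i\lambda u}du$ and $G=(\hat\gamma_{AB})$, and assume that $G(0)$ has spectral radius below one. Relations between functions of $u$ are understood almost everywhere.

The mean rates satisfy $p=\mu+G(0)p$. With $D=\operatorname{diag}(p)$, the inverse of the spectral matrix $f$ is

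$$g(\lambda)=2\pi\{I-G(-\lambda)\}'D^{-1}\{I-G(\lambda)\}\tag{1}$$

(Hawkes, 1971; Bacry and Muzy, 2016). The partial coherency of $A\ne B$, given all other neurons, is $-g_{AB}/(g_{AA}g_{BB})^{1/2}$.

The *real graph* has the edge $B\to A$ if $\gamma_{AB}\not\equiv0$. Cycles and self-excitation are permitted. A pair of distinct neurons is *connected* if there is an edge between them in at least one direction. A connected pair is *lost* if $g_{AB}\equiv0$, and *visible* otherwise.

Put

$$\psi_{AB}(u)=p_B\gamma_{AB}(u),\qquad F_{AB}=\int\psi_{AB}(u)\,du .$$

In the branching representation of Hawkes and Oakes (1974), $F_{AB}$ is the rate of those $A$ spikes which are triggered directly by a $B$ spike. We call it the *flux* from $B$ to $A$. The fraction of the spikes of $A$ that are triggered is

$$\rho_A=\frac1{p_A}\sum_BF_{AB}=1-\frac{\mu_A}{p_A}<1 .$$

Throughout,

$$\rho=\max_A\rho_A,\qquad \varepsilon=1-\rho=\min_A\frac{\mu_A}{p_A},\qquad \bar p=\sum_Ap_A .$$

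Conversely, any positive $p$ and nonnegative $\psi$ with all $\rho_A<1$ define a net. Indeed, $G(0)p<p$ forces the spectral radius below one, and we can take $\mu=p-G(0)p$.

### 2.2. The size of the marrying parents effect

Let $x=(x_{AB})$ be an array of integrable functions on $(0,\infty)$, extended by zero. Define

$$\|x\|=\sum_{A,B}\int_0^\infty|x_{AB}(u)|\,du,\qquad M[x]_{AB}(u)=\sum_C\frac1{p_C}\int x_{CA}(s)\,x_{CB}(s+u)\,ds .$$

For arrays on the whole line, $\|\cdot\|$ refers to the restriction to $u>0$. Thus $\|\psi\|$ is the *total flux*, including self-excitation.

Multiplying out Eq. (1) gives

$$p_A\delta_{AB}-\frac{p_Ap_B}{2\pi}\,g_{AB}(\lambda)=\hat\kappa_{AB}(\lambda),\tag{2}$$

where

$$\kappa_{AB}(u)=\psi_{AB}(u)+\psi_{BA}(-u)-M[\psi]_{AB}(u).\tag{3}$$

So $\kappa$ is determined by the rates and the spectrum. For $A\neq B$, its transform is a positive multiple of the partial coherency. The last term in Eq. (3) is the marrying parents effect, summed over all joint children $C$.

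For $x\ge0$ let $\rho_C(x)=p_C^{-1}\sum_B\int x_{CB}$. Since $M[x]_{AB}(-u)=M[x]_{BA}(u)$, exactly half of the total mass of $M[x]$ lies at positive lags. Fubini's theorem therefore yields

$$\|M[x]\|=\frac12\sum_Cp_C\,\rho_C(x)^2 .\tag{4}$$

Now suppose $0\le x\le\psi$ and put $y_C=\rho_C-\rho_C(x)$. Then $M[x]\le M[\psi]$ and $\sum_Cp_Cy_C=\|\psi-x\|$. By Eq. (4) and the Cauchy–Schwarz inequality,

$$\|M[\psi]-M[x]\|=\sum_Cp_C\Big(\rho_Cy_C-\frac{y_C^2}2\Big)\le\rho\,\|\psi-x\|-\frac{\|\psi-x\|^2}{2\bar p}.\tag{5}$$

In words, removing flux from a net at fixed rates removes a strictly smaller amount of marrying parents effect.

### 2.3. The weighted conditional correlation graph

We give each pair a real weight $w_{AB}$ and an observable weight $k_{AB}$:

$$w_{AB}=F_{AB}+F_{BA},\qquad k_{AB}=\hat\kappa_{AB}(0)=w_{AB}-\sum_C\frac{F_{CA}F_{CB}}{p_C}.\tag{6}$$

The weights $k_{AB}$ depend only on $p$ and on $2\pi f(0)$, the limiting covariance matrix of the spike counts per unit time. They vanish outside the conditional correlation graph and are negative for unconnected parents of a joint child.

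Let $d_{AB}\ge0$ be symmetric with $d_{AA}=0$. From Eq. (6),

$$\sum_{A<B}k_{AB}d_{AB}=\sum_{C,A}F_{CA}d_{CA}-\sum_C\frac1{2p_C}\sum_{A,B}F_{CA}F_{CB}\,d_{AB}.$$

The first sum on the right equals $\sum_{A<B}w_{AB}d_{AB}$. Using $\sum_BF_{CB}=p_C\rho_C$, we can rearrange this as

$$\sum_{A<B}k_{AB}d_{AB}=\sum_{C,A}(1-\rho_C)F_{CA}d_{CA}+\sum_C\frac1{2p_C}\sum_{A,B}F_{CA}F_{CB}\,(d_{CA}+d_{CB}-d_{AB}).\tag{7}$$

The last term is nonnegative if $d$ satisfies the triangle inequality. It is also nonnegative if $d_{AB}=(z_A-z_B)^2$. In that case the bracket equals $2(z_A-z_C)(z_B-z_C)$, so the inner sum is twice a square.

Furthermore, every difference $w_{AB}-k_{AB}$ is nonnegative, and by Eq. (4)

$$\sum_{A<B}(w_{AB}-k_{AB})\le\|M[\psi]\|\le\frac\rho2\,\|\psi\| .$$

A pair with $k_{AB}\le\theta w_{AB}$ contributes at least $(1-\theta)w_{AB}$ to the left side. This establishes our first result.

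**Theorem 1.** *The following holds for every net.*

*(a) If $d$ is a pseudometric on the neurons, or $d_{AB}=(z_A-z_B)^2$ with real $z_A$, then*

$$\varepsilon\sum_{A<B}w_{AB}d_{AB}\;\le\;\sum_{A<B}k_{AB}d_{AB}\;\le\;\sum_{A<B}w_{AB}d_{AB}.$$

*(b) For $0\le\theta<1$, the pairs with $k_{AB}\le\theta w_{AB}$ carry at most the fraction $\rho/\{2(1-\theta)\}$ of the total flux. In particular, the lost pairs carry at most the fraction $\rho/2<1/2$.*

If $d$ is anatomical distance, part (a) bounds the total distance over which spikes are transmitted per unit time. The quadratic case compares the Laplacian matrices of the two weighted graphs. By the minimax principle, their corresponding eigenvalues differ by a factor between $\varepsilon$ and $1$.

For a set $S$ of neurons, let $w(S)$ and $k(S)$ be the sums of the weights over $A\in S$, $B\notin S$. Take $d_{AB}=1$ if $S$ separates $A$ from $B$, and $d_{AB}=0$ otherwise. The bracket in Eq. (7) is then $2d_{CA}d_{CB}$, and the Cauchy–Schwarz inequality gives

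$$\varepsilon\,w(S)+\frac{w(S)^2}{\bar p}\;\le\;k(S)\;\le\;w(S).\tag{8}$$

Thus $k(S)$ is never negative, and it vanishes only if no connection crosses the cut.

The quadratic case rests on a classical idea. The effect of a joint child $C$ in Eq. (6) is $\rho_C$ times the star–mesh transform of its inputs, and the energy of the mesh never exceeds that of the star (see Dörfler and Bullo, 2013, for this transform).

### 2.4. The partial phase-spectrum

The sign of the slope of the partial phase need not give the direction of a connection between joint parents. A sum of weighted slopes over a cut behaves better.

Assume that all $T_{AB}=\int u\,\psi_{AB}(u)\,du$ are finite, and put $J_{AB}=\int u\,\kappa_{AB}(u)\,du$. If $A\ne B$ and $k_{AB}\neq0$, then $J_{AB}$ is $-k_{AB}$ times the slope of the partial phase at $\lambda=0$. By Eq. (3),

$$J_{AB}=T_{AB}-T_{BA}-\sum_C\frac{F_{CA}T_{CB}-T_{CA}F_{CB}}{p_C}.$$

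Set

$$\tau_A=\frac1{p_A}\sum_BT_{AB},\qquad Q_{AB}=(1-\rho_A)T_{AB}+\tau_AF_{AB}.$$

Then $Q_{AB}>0$ if $B\to A$, and $Q_{AB}=0$ otherwise. Also $\sum_BQ_{AB}=p_A\tau_A$. Summing $J_{AB}$ over $B$, we get

$$\sum_BJ_{AB}=p_A\tau_A-\sum_C\{(1-\rho_C)T_{CA}+\tau_CF_{CA}\}=\sum_B(Q_{AB}-Q_{BA}).$$

When this is summed over $A\in S$, the terms with $B\in S$ cancel on both sides by antisymmetry. We obtain the following.

**Theorem 2.** *Suppose the link functions of a net have finite first moments. Then, for every set $S$,*

$$\sum_{A\in S,\,B\notin S}J_{AB}=\sum_{A\in S,\,B\notin S}(Q_{AB}-Q_{BA}).$$

*Hence a positive sum implies that some real edge enters $S$. If edges enter $S$ and none leaves it, the sum is positive, whatever joint children and feedback loops there are on either side.*

### 2.5. The sets of connections that can be lost

Let $\mathcal G$ be a directed graph and $L$ a set of its connected pairs. We say that $L$ *can be lost* if some net with real graph $\mathcal G$ has exactly $L$ as its set of lost pairs.

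By Eq. (3), every lost pair needs a joint child. Its connections to that child may themselves be lost, so one might expect that a family of connections could hide each other. This does not happen, and the following condition always holds.

**(T)** The pairs in $L$ can be listed so that each $\{A,B\}\in L$ has a joint child $C\notin\{A,B\}$ for which each of $\{A,C\}$ and $\{B,C\}$ is either outside $L$ or listed earlier.

To see this, list lost pairs according to this rule for as long as possible, and suppose that a nonempty set $L_0$ remains. Obtain $x$ from $\psi$ by setting both entries of each pair in $L_0$ to zero.

For $\{A,B\}\in L_0$ we have $M[x]_{AB}=0$. The terms with $C\in\{A,B\}$ vanish because $x_{AB}=x_{BA}=0$, and any other nonzero term would allow the list to be continued. Since $k_{AB}=0$,

$$w_{AB}=\int_{-\infty}^\infty(M[\psi]-M[x])_{AB}(u)\,du .$$

Summing over $L_0$ and using Eq. (5), we find

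$$\|\psi-x\|\le\|M[\psi]-M[x]\|\le\rho\,\|\psi-x\| .$$

Hence $x=\psi$, which is impossible because the pairs in $L_0$ are connected. This proves part (a) of the next theorem. The other parts are proved in Appendix A.

**Theorem 3.** *Let $L$ be a set of connected pairs of a directed graph $\mathcal G$.*

*(a) If $L$ can be lost, then (T) holds.*

*(b) If every connection of $\mathcal G$ is reciprocal, then $L$ can be lost if and only if (T) holds. The link functions can be chosen exponential, with a common decay rate and zero delay.*

*(c) Suppose $\mathcal G$ has neither reciprocal connections nor self-excitation. Then $L$ can be lost if and only if every pair in $L$ has a joint child and one can assign real numbers $0\le l_{AB}<r_{AB}$ to the edges $B\to A$ such that*

$$l_{AB}\le l_{CB}-r_{CA},\qquad r_{AB}\ge r_{CB}-l_{CA}\tag{9}$$

*whenever $B\to A$, $\{A,B\}\in L$ and $C$ is a joint child of $A$ and $B$.*

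*(d) If $\mathcal G$ is acyclic, then $L$ can be lost if and only if every pair in $L$ has a joint child.*

Parts (b) and (d) show that neither acyclicity nor the exponential form can simply be dropped from the theorem of Dahlhaus et al. (1997).

Condition (T) has a known undirected counterpart. A spanning subgraph of a graph $\Gamma$ is *weakly triangle-saturated* if the other edges of $\Gamma$ can be added one at a time so that each completes a triangle (Bollobás, 1968). Consider all nets whose connected pairs form $\Gamma$. By (a) and (b), their graphs of visible pairs are exactly the weakly triangle-saturated subgraphs of $\Gamma$.

The least possible number of visible pairs is therefore the weak saturation number of $\Gamma$ with respect to the triangle. Tancer and Tyomkyn (2025, Theorem 1) proved that it is NP-hard to decide whether this number equals $K-1$.

### 2.6. The identification of cyclic graphs

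For $u>0$, Eq. (3) reads

$$\psi=\kappa+M[\psi].\tag{10}$$

After rescaling, this is a case of the nonlinear factorization equations of Engibaryan and Arabadzhyan (1985). Iterating such equations from zero is classical when the given kernel is nonnegative and its integral has spectral radius at most one.

Our kernel need have neither property. If one neuron sends flux $\rho$ to each of $n$ others, there are no further connections and all rates are one, then its diagonal entry of $\kappa$ has integral $-n\rho^2$. However, the solution of Eq. (10) is nonnegative, and taking positive parts restores monotonicity.

#### 2.6.1. Identification procedure

(1) Compute $\kappa$ from Eq. (2). Let $h$ be $\kappa$ itself, or any measurable array with $h\le\kappa$ on $(0,\infty)$.

(2) Starting from $x^{(0)}=0$, add back the marrying parents effect of the connections found so far:

$$x^{(n+1)}=\max\{h+M[x^{(n)}],\,0\}\quad\text{on }(0,\infty).$$

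(3) Draw $B\to A$ as soon as $x^{(n)}_{AB}\not\equiv0$, and approximate $\gamma_{AB}$ by $x^{(n)}_{AB}/p_B$.

No neuron is deleted, so no ordering of the neurons is required.

The map in step (2) preserves order among nonnegative arrays. By Eq. (10), it sends $\psi$ to an array not exceeding $\psi$. Induction gives $0\le x^{(n)}\le x^{(n+1)}\le\psi$, and

$$0\le\psi-x^{(n+1)}\le(\kappa-h)+M[\psi]-M[x^{(n)}].$$

Put $e_n=\|\psi-x^{(n)}\|/\bar p$ and $\eta=\|\kappa-h\|/\bar p$. Then $e_0\le\rho$, and Eq. (5) yields

$$e_{n+1}\le\eta+\rho\,e_n-\tfrac12e_n^2 .\tag{11}$$

This recursion is solved in Appendix A, where part (c) below is also proved.

**Theorem 4.** *The following holds for every net and every $h\le\kappa$.*

*(a) The iterates increase and never exceed $\psi$. Every edge drawn at any step is a real edge with the correct direction.*

*(b) The error satisfies*

$$e_n\le\min\Big\{\rho^{\,n+1}+\frac\eta\varepsilon,\;\ \frac2{n+2}+\sqrt{2\eta}\Big\}.$$

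*For $h=\kappa$, the whole real graph has been drawn once $\bar p\rho^{\,n+1}$ is below the smallest nonzero flux.*

*(c) Let a second net, marked by a tilde, have the same rates. If $\tilde\kappa\le\kappa$, then $\tilde\gamma\le\gamma$. Without any order assumption, and with $\rho_*=(\rho+\tilde\rho)/2$,*

$$(1-\rho_*)\|\psi-\tilde\psi\|\le\|\kappa-\tilde\kappa\|\le(1+\rho_*)\|\psi-\tilde\psi\| .$$

The second bound in (b) depends neither on the size of the net nor on its distance from instability. With $h=\kappa$, the flux missing after 198 steps is at most one per cent of the total firing rate in every net.

Part (a) remains true if the rates in $M$ are replaced by upper bounds, since this only decreases $M$. Suppose a lower confidence band for $\kappa$ and upper confidence bounds for $p$ hold jointly with probability $1-\alpha$. Then the procedure draws no false directed edge with at least that probability.

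## 3. Examples

The examples can all be solved exactly. We take $p_A=1$ throughout.

We begin with a loop $1\to2\to3\to4\to1$ that receives an input $0\to1$. The joint child of neurons 0 and 4 is an ancestor of neuron 4, so the effect cannot be examined by deleting that child and its successors. However, $M[\psi]_{AB}$ vanishes for every connected pair, and all other entries of $\kappa$ are nonpositive. With $h=\kappa$, the first step of the procedure already gives $x^{(1)}=\psi$.

Next, consider a directed triangle whose three neurons have a common child $C$. The three pairs of the triangle satisfy (T). If an edge $B\to A$ of the triangle is lost, Eq. (9) gives $r_{CA}\le l_{CB}<r_{CB}$. This cannot hold all the way round the triangle. Hence (T) alone is not sufficient for general directed graphs.

The third example shows that Theorem 1 is sharp. Let $F$ be symmetric and $\gamma_{AB}(u)=F_{AB}\,\beta e^{-\beta u}$ for $u>0$. Then Eq. (3) becomes

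$$\kappa_{AB}(u)=(2F-F^2)_{AB}\,\frac\beta2e^{-\beta|u|}.\tag{12}$$

In this family, one scalar equation makes a pair disappear at all frequencies.

Let $H$ be any connected graph on $K\ge2$ neurons. Let $W$ be a symmetric stochastic matrix whose positive off-diagonal entries are the edges of $H$. Fix $\rho\in(0,1)$, put $c=2\rho-\rho^2=1-\varepsilon^2$, and define

$$F=I-(I-cW)^{1/2}=\sum_{j\ge1}b_jc^jW^j,\qquad\text{where}\quad 1-\sqrt{1-z}=\sum_{j\ge1}b_jz^j .$$

All $b_j$ are positive, so all entries of $F$ are positive. The row sums of $F$ equal $\rho$, and $2F-F^2=cW$. Thus *every connected graph is the conditional correlation graph of a net in which every neuron excites every neuron*, at any value of $\rho\in(0,1)$. If $H$ is a tree, only $K-1$ of the $K(K-1)/2$ connected pairs are visible.

Now let $W$ be the simple random walk on the cube $\{0,1\}^m$, and let $m\to\infty$. After $j$ steps the walk is at Hamming distance at most $j$ from its start, and at distance exactly $j$ with probability tending to one. The lost pairs are those at distance at least two. By dominated convergence, the lost flux per neuron tends to

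$$\sum_{j\ge2}b_jc^j=\rho-\frac c2=\frac{\rho^2}2 .$$

This is the fraction $\rho/2$ of the total, as in Theorem 1(b). For the Hamming metric $d$,

$$\frac1K\sum_{A<B}k_{AB}d_{AB}=\frac c2,\qquad\frac1K\sum_{A<B}w_{AB}d_{AB}\to\sum_{j\ge1}jb_jc^j=\frac c{2\varepsilon}.$$

The ratio tends to the lower constant $\varepsilon$ in Theorem 1(a). By symmetry, each coordinate cut has the same ratio. The upper constant is attained whenever no neuron has two parents.

In these nets $\kappa\ge0$, and each iterate has equal row sums. For $h=\kappa$, Eq. (11) therefore holds with equality as well.

The last example shows that no other use of rates and count covariances can improve the factor $\varepsilon$ in the worst case. Fix $0<\varepsilon_0<b<1$. For small $t>0$ put $a=(b^2+t^2)^{1/2}$, and consider two nets with

$$I-F=\begin{pmatrix}1&-t\\0&b\end{pmatrix},\qquad I-\tilde F=\begin{pmatrix}b/a&0\\-t/a&a\end{pmatrix}.$$

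For small $t$, both flux matrices are nonnegative and all spontaneous fractions exceed $\varepsilon_0$. By Eq. (1), both nets have

$$\frac{g(0)}{2\pi}=\begin{pmatrix}1&-t\\-t&a^2\end{pmatrix}.$$

The flux between the two neurons is $t$ in the first net and $t/a$ in the second. The ratio $1/a$ comes arbitrarily close to $1/\varepsilon_0$ when $b$ is near $\varepsilon_0$ and $t$ is small.

## 4. Concluding remarks

For completely recorded excitatory Hawkes nets, the conditional correlation graph can omit nearly every connection. Its weighted version is much more reliable. Less than half of the total flux can be hidden, and all cuts and Laplacian eigenvalues are correct up to the factor $\varepsilon$. The inequality that limits the loss also makes it possible to remove the marrying parents effect in graphs with cycles.

The proofs use linearity, nonnegative link functions and the absence of unrecorded inputs. They do not cover inhibition or refractory periods. By Eq. (8), a single cut with $k(S)<0$ shows that the model does not hold, which suggests a check on these assumptions.

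Two questions remain open. For graphs outside the classes in Theorem 3(b) and (c), we have only the necessary condition (T). Also, all results concern population quantities. Theorem 4 shows how errors in a lower bound for $\kappa$ propagate, but we have not constructed the confidence band that a formal test would need.

## Appendix A

*Proof of Theorem 3(b).* Necessity is part (a). Assume (T), take $p_A=1$ and fix $0<t<1/K$. Let $F^{(0)}$ be the symmetric matrix that equals $t$ on the edges of $\mathcal G$ not belonging to $L$, including any self-excitation, and is zero elsewhere. For $\{A,B\}\in L$ put

$$F^{(n+1)}_{AB}=\tfrac12\big((F^{(n)})^2\big)_{AB},$$

and leave the other entries unchanged. By induction, the matrices are symmetric and increasing, and their entries on $L$ are at most $Kt^2/2<t/2$.

The limit $F$ has row sums below one and satisfies $(2F-F^2)_{AB}=0$ on $L$. Since $F_{AB}\ge F_{CA}F_{CB}/2$ on $L$, induction along the list in (T) shows that these entries are positive. On the other connected pairs, $(2F-F^2)_{AB}\ge2t-Kt^2>0$. By Eq. (12), the exponential net with flux matrix $F$ has real graph $\mathcal G$ and loses exactly $L$.

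*Proof of Theorem 3(c).* Suppose a net loses exactly $L$. Each pair in $L$ has a joint child by part (a). For each edge, let $l_{AB}$ and $r_{AB}\le\infty$ be the infimum and supremum of the essential support of $\psi_{AB}$.

If $B\to A$ is lost, then $\psi_{BA}=0$, and Eq. (3) gives

$$\psi_{AB}(u)=\sum_C\frac1{p_C}\int\psi_{CA}(s)\,\psi_{CB}(s+u)\,ds,\qquad u\in\mathbb R.\tag{13}$$

All terms are nonnegative. The support of the term belonging to a joint child $C$ has infimum $l_{CB}-r_{CA}$ and supremum $r_{CB}-l_{CA}$. This proves Eq. (9), possibly with some infinite values of $r$.

Replace all infinite values by one number $R$ larger than all finite endpoints. The first inequality in Eq. (9) is unaffected, because it forces $r_{CA}<\infty$. In the second, if $r_{AB}$ was finite, then so was $r_{CB}$. If $r_{AB}$ has become $R$, the inequality holds because $l_{CA}\ge0$.

Conversely, suppose that each pair in $L$ has a joint child and that Eq. (9) holds. Subtracting the two inequalities gives

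$$r_{AB}-l_{AB}\ge(r_{CA}-l_{CA})+(r_{CB}-l_{CB}).$$

So the interval of an edge in $L$ is strictly longer than those of the edges on the right of Eq. (13). We can therefore define the functions in order of increasing interval length, with $p_A=1$. For an edge outside $L$, let $\psi_{AB}$ be $t$ times the indicator of $[l_{AB},r_{AB}]$. For an edge in $L$, define $\psi_{AB}$ by Eq. (13).

By induction, each $\psi_{AB}$ is nonzero, is supported in $[l_{AB},r_{AB}]\subset[0,\infty)$, and has integral $O(t)$. For small $t>0$ this is a net with real graph $\mathcal G$ in which all pairs of $L$ are lost. Every other edge has $k_{AB}=t(r_{AB}-l_{AB})+O(t^2)>0$ and is visible.

*Proof of Theorem 3(d).* Number the neurons so that $B\to A$ implies $B<A$, and put

$$l_{AB}=A-B-2^{-A},\qquad r_{AB}=A-B+2^{-A}.$$

A joint child satisfies $C\ge A+1$, so $2\cdot2^{-C}\le2^{-A}$. Hence Eq. (9) holds, and part (c) applies.

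*Proof of Theorem 4(b).* Dropping the quadratic term in Eq. (11) and summing the geometric series gives the first bound. An edge that has not yet been drawn contributes its whole flux to $\bar p e_n$, which proves the last assertion of (b).

For the second bound put $s=\sqrt{2\eta}$. Since $e_n\le1$, we may assume $s\le1$. Let $v_n=\max\{e_n-s,0\}$, so that $e_n\le s+v_n\le1$. The function $v-v^2/2$ increases on $[0,1]$, and Eq. (11) gives

$$e_{n+1}\le\frac{s^2}2+(s+v_n)-\frac{(s+v_n)^2}2\le s+v_n-\frac{v_n^2}2 .$$

Thus $v_{n+1}\le v_n-v_n^2/2$. We have $v_0\le1$, and $v_n\le2/(n+2)$ implies

$$v_{n+1}\le\frac{2(n+1)}{(n+2)^2}\le\frac2{n+3}.$$

*Proof of Theorem 4(c).* If $\tilde\kappa\le\kappa$, run the procedure with $h=\tilde\kappa$. The iterates stay below $\psi$ by part (a), and converge to $\tilde\psi$ by part (b) applied to the second net. Hence $\tilde\psi\le\psi$, and so $\tilde\gamma\le\gamma$.

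For the norm bounds put $\Delta=|\psi-\tilde\psi|$. Then

$$|\psi_{CA}(s)\psi_{CB}(t)-\tilde\psi_{CA}(s)\tilde\psi_{CB}(t)|\le\Delta_{CA}(s)\psi_{CB}(t)+\tilde\psi_{CA}(s)\Delta_{CB}(t).$$

Divide by $p_C$, integrate over $s$ and $t$, and sum over $A,B,C$. The symmetry between positive and negative lags used for Eq. (4) gives

$$\|M[\psi]-M[\tilde\psi]\|\le\sum_C\frac{\rho_C+\tilde\rho_C}2\sum_A\int\Delta_{CA}\le\rho_*\|\psi-\tilde\psi\| .$$

Both inequalities now follow from Eq. (10) and the triangle inequality.
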